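# Trading samples for time in mean-field Langevin dynamics: an Arrhenius law for sparse parities

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean-field Langevin dynamics (MFLD) learns $k$-sparse parities in dimension $d$ from $O(d)$ samples. The guarantee of Suzuki et al. (2023) uses $e^{O(d)}$ neurons and iterations, and they asked whether polynomially many suffice. We determine the exponent of the running time. Over a range of output scales $\bar R$ and temperatures $\lambda$, noisy gradient descent on a polynomial-width network takes
$$\exp\Big(\Theta\big(d\,(\lambda d/\bar R)^{2/(k-2)}\big)\Big)$$
iterations to make confident, correct predictions on a parity of degree $k\ge3$. The upper bound gives a continuous trade-off between samples and time. With a sinusoidal activation, $n$ samples, $O(n/d)$ neurons and $\exp(O(d(d/n)^{1/(k-2)}))\,\mathrm{poly}(d)$ iterations suffice to learn every $k$-junta in an unknown basis. A trade-off with half this exponent holds for generic smooth activations. For $k=2$, linearly many samples, constant width and polynomial time suffice. For $k\ge3$ we also show that, with the network, hyperparameters and annealing of Suzuki et al., the test loss does not decrease appreciably unless the width or the time is $e^{\Omega(d)}$.

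## 1 Introduction

**Mean-field Langevin dynamics.** Gradient descent on a wide two-layer network, with weight decay and Gaussian noise, is described by the MFLD (Mei et al., 2018; Hu et al., 2019). Its convergence theory rests on a logarithmic Sobolev inequality (LSI) (Nitanda et al., 2022; Chizat, 2022). Suzuki et al. (2023) turned this theory into a learning guarantee: at temperature $\lambda\asymp1/d$, the MFLD learns a $k$-sparse parity from $O(d)$ samples, whereas kernel methods need $\Omega(d^k)$.

Their bound on the LSI constant is $e^{-O(d)}$, so the computational cost is exponential. For isotropic inputs, the same cost appears in later extensions (Nitanda et al., 2024; Mousavi-Hosseini et al., 2024). An LSI concerns equilibration from the worst initial state, and so it cannot tell us whether learning is actually slow. We therefore ask:

*How long does noisy gradient descent take to find the features of a sparse parity, and how much of this time can additional samples save?*

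**Learning sparse parity functions.** For gradient-trained networks with dense initialization and $k\ge3$, two endpoints are known. Modified forms of SGD succeed in polynomial time with about $d^{k-1}$ samples (Abbe et al., 2023; Kou et al., 2024), and the MFLD succeeds in exponential time with $O(d)$ samples.

A one-neuron heuristic suggests what lies between them. Put $B=\bar R/(\lambda d)$. A neuron whose $k$ relevant weights have size $t$ gains about $Bd(t/\sqrt d)^k$ from the labels and pays about $t^2$ in weight decay, in units of the temperature. It must therefore cross a barrier of height $dB^{-2/(k-2)}$. The heuristic ignores the interaction between neurons through the residual, which could raise the barrier or remove it. We prove that it nevertheless gives the right exponent.

### 1.1 Our Contributions

- **Upper bound (Theorem 1).** Noisy gradient descent with constant step size and temperature learns in $\exp(O(dB^{-2/(k-2)}))\,\mathrm{poly}(d)$ iterations. Hence $d^{1+\delta}$ samples give subexponential time and polynomial width for every $k$ and every $\delta>0$. The result covers all labels that have a degree-$k$ margin.

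- **Matching lower bound (Theorem 2).** For parities, the exponent is sharp. The bound holds from the random initialization, at finite width and in discrete time.

- **The question of Suzuki et al. (Theorem 3).** For their network and hyperparameters, exponential width or time is necessary for feature learning when $k\ge3$.

| Authors | method | $k$ | samples | width | # iterations |
|---|---|---|---|---|---|
| Glasgow (2024) | SGD | $2$ | $d\,\mathrm{polylog}\,d$ | $\mathrm{poly}(d)$ | $\mathrm{poly}(d)$ |
| Kou et al. (2024) | sign SGD | any | $\tilde O(d^{k-1})$ | $O(1)$ | $O(\log d)$ |
| Suzuki et al. (2023) | MFLD | any | $O(d)$ | $e^{O(d)}$ | $e^{O(d)}$ |
| Corollary 1(i) | MFLD, sinusoid | $\ge3$ | $Cd\le n\le d^{k-1}$ | $O(n/d)$ | $e^{O(d(d/n)^{1/(k-2)}+\log d)}$ |
| Corollary 1(ii) | MFLD, generic activation | $\ge3$ | $Cd\le n\le d^3$ | $O((n/d)^{3/2})$ | $e^{O(d(d/n)^{1/(2k-4)}+\log d)}$ |
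| Corollary 1(iii) | MFLD, generic activation | $2$ | $O(d)$ | $O(1)$ | $\mathrm{poly}(d)$ |

Table 1: Sufficient resources for $k$-sparse parity at fixed $k$ and fixed accuracy.

### 1.2 Additional Related Works

Our upper bound starts from the fact that a time-averaged Langevin law has small Fisher information (Balasubramanian et al., 2022). Liu et al. (2024) developed such local stationarity into a method for analyzing chains that do not mix. We combine it with the passage from margin to correlation used in boosting (Freund and Schapire, 1996). Theorem 2 uses the synchronous coupling of Sznitman (1991). Barriers of the same shape appear in tensor PCA, where Ben Arous et al. (2020) bounded exit times from a Gibbs initialization inside a free energy well.

Subexponential trade-offs are known for sum-of-squares and spectral algorithms on tensors (Bhattiprolu et al., 2017; Wein et al., 2019). Averaging Langevin iterates improves the polynomial-time threshold in single-spike models (Wei et al., 2026; Das and Schramm, 2026), and sparse initialization helps when the basis is known (Edelman et al., 2023). Our lower bounds concern the MFLD, not arbitrary algorithms. For the MFLD itself, Nitanda (2024) removed the LSI constant from the particle approximation error, and Shang et al. (2026) studied the statistics of the stationary law.

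## 2 Problem Setting

Inputs $z$ lie in $\{\pm1/\sqrt d\}^d$ and labels $y$ in $\{\pm1\}$. For $T\subset[d]$, let $\chi_T(z)=\prod_{l\in T}\sqrt d\,z_l$. Given a sample $(z_i,y_i)_{i\le n}$, we write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the empirical inner product and norm.

**Example 1** ($k$-sparse parity). *The input is uniform and $y=\chi_S(z)$, where $S=[k]$.*

We write $w_S$ for the first $k$ coordinates of $w$. The algorithm below is rotation equivariant, so all results hold after an unknown rotation of the inputs.

**Mean-field two-layer network.** Let $N$ be even, let $s_j=(-1)^j$, and write $\mathrm{av}_j=\frac1N\sum_{j\le N}$. For $W=(w_j)_{j\le N}$, set
$$f_W(z)=\bar R\,\mathrm{av}_j\,s_j\sigma(w_j^\top z),\qquad L(W)=\frac1n\sum_{i\le n}\log\big(1+e^{-y_if_W(z_i)}\big).$$
We measure performance by the risk
$$\mathcal E(f)=\mathbb E\,\frac1{1+e^{yf(z)}},$$
which is the probability that a label drawn from the logistic model is wrong. Its empirical version is $\hat{\mathcal E}$. The classification error satisfies $P(yf(z)\le0)\le2\mathcal E(f)$, and $\mathcal E(0)=1/2$.

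**Mean-field Langevin dynamics.** Starting from $W^0\sim\nu:=\mathcal N(0,I_{Nd})$, we run
$$w_j^{\tau+1}=w_j^\tau-\eta\big(N\nabla_{w_j}L(W^\tau)+\lambda w_j^\tau\big)+\sqrt{2\lambda\eta}\,\xi_j^\tau \tag{1}$$
with independent standard Gaussian vectors $\xi_j^\tau$. This is the update of Suzuki et al. (2023) with $\lambda_1=1/2$.

Put $B=\bar R/(\lambda d)$ and $h=\lambda\eta$. Define the residual and its potential by
$$a_W=\frac{y}{1+e^{yf_W}}=\frac{y-\tanh(f_W/2)}2,\qquad V_W(w)=Bd\,\langle a_W,\sigma(w^\top z)\rangle_n .$$
Then (1) reads
$$w_j^{\tau+1}=(1-h)w_j^\tau+h\,s_j\nabla V_{W^\tau}(w_j^\tau)+\sqrt{2h}\,\xi_j^\tau. \tag{2}$$
It is the Euler scheme for
$$\mathrm dW_t=-\nabla U(W_t)\,\mathrm dt+\sqrt2\,\mathrm d\mathcal B_t,\qquad U=\tfrac N\lambda L+\tfrac12|W|^2, \tag{3}$$
where $\mathcal B$ is a Brownian motion. The invariant law is $\pi\propto e^{-U}$.

The degree $k\ge2$ and the accuracy $\epsilon\in(0,1)$ are fixed. Constants $c,C>0$ may depend on $k,\epsilon,\sigma$ and on the numbers $\kappa,\gamma$ below. They never depend on $d,n,N,\bar R,\lambda$ or $\eta$.

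## 3 Main Assumptions and Theoretical Tools

**Assumption 1.** *The activation $\sigma$ is smooth, $|\sigma|\le1$, and each derivative is bounded. The function $\bar\sigma(b)=\mathbb E_{x\sim\mathcal N(0,1)}\sigma(x+b)$ satisfies $\bar\sigma^{(m)}(0)\ne0$ for $1\le m\le k$.*

By analyticity, $\tanh(\cdot+b_0)$ satisfies this for all $b_0$ outside a discrete set. So does $\sin(\cdot+\pi/4)$, which we call *the sinusoid*.

**Assumption 2.** *The sample satisfies $\frac1n\sum_iz_iz_i^\top\preceq\frac\kappa dI$. There is a polynomial $p=\sum_{|T|\le k}p_T\chi_T$ with $\sum_T|p_T|\le1$ and $y_ip(z_i)\ge\gamma>0$ for all $i$.*

For $n\ge d$ uniform inputs, the first condition holds with an absolute $\kappa$ and probability at least $1-2e^{-d}$ (Vershynin, 2018, Chapter 4). The second holds for every $k$-junta with $\gamma=2^{-k/2}$, by Fourier expansion.

For the rest of this section we assume Assumption 1 and
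$$1/d\le\lambda\le1,\qquad B\ge1,\qquad N\ge\bar R^2. \tag{4}$$

**Local stationarity.** Let $\bar\rho$ be the law of (3), started from $\nu$, at a time chosen uniformly in $[0,t_*]$. Write $I(\rho\|\pi)=4\int|\nabla\sqrt{\mathrm d\rho/\mathrm d\pi}|^2\mathrm d\pi$ for the relative Fisher information.

**Lemma 1.** *For every sample, $\mathrm{KL}(\bar\rho\|\nu)\le N/\lambda$ and $I(\bar\rho\|\pi)\le N/(\lambda t_*)$.*

**Definition 1.** *A vector $v$ is a $(G,H)$-exit at $W$ if $U(W+v)\le U(W)-G$ and $U(W+tv)\le U(W)+H$ for all $t\in[0,1]$.*

**Lemma 2.** *For every law $\rho$ and fixed $v$,*
$$\rho\{W:\ v\text{ is a }(G,H)\text{-exit at }W\}\le2e^{-G}+\tfrac12|v|^2e^HI(\rho\|\pi).$$

**Consequences of the entropy bound.** When $\lambda d$ is large, most neurons still look Gaussian to every test function. For bounded Lipschitz $g$, define
$$\Delta_g(W)^2=\sup_{\|u\|_n\le1}\mathrm{av}_j\big\langle u,\ g(w_j^\top z)-\mathbb E_{x\sim\mathcal N(0,1)}g(x)\big\rangle_n^2,$$
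and set
$$\Delta^2=\sum_{m=1}^k\Delta_{\sigma^{(m)}}^2+\int_{-1}^1\Delta^2_{\sigma'''(\cdot+b)}\,\mathrm db.$$

**Lemma 3.** *Under Assumption 2, $\mathbb E_{\bar\rho}\Delta^2\le C/(\lambda d)$ and $\mathbb E_{\bar\rho}\,\mathrm{av}_j|w_j|^2\le6d$.*

The next lemma is a finite-width counterpart of the KL-based generalization bounds of Chen et al. (2020) and Suzuki et al. (2023).

**Lemma 4.** *For an i.i.d. sample, $\mathbb E\,\mathbb E_{\bar\rho}[\mathcal E(f_W)-\hat{\mathcal E}(f_W)]\le C\bar R/\sqrt{\lambda n}$.*

**Existence of low exits.** The following deterministic statement replaces the LSI.

**Proposition 1.** *Under Assumption 2, for each constant $G\ge1$ there are constants $H,c_1,C_1$ with the following property. Let $0<q\le d$ and $B\ge C_1(d/q)^{(k-2)/2}$. Suppose that*
$$\hat{\mathcal E}(f_W)\ge\epsilon,\qquad\mathrm{av}_j|w_j|^2\le Bd,\qquad\Delta(W)\le c_1,$$
*and that either $\sigma$ is the sinusoid or $\Delta(W)\le1/B$. Then $W$ has a $(Gq,Hq)$-exit that moves one neuron by $t\omega$, where $0\le t\le\sqrt q$ and $\omega\in\{0,\pm1\}^d$ has at most $k$ nonzero entries.*

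The proof moves a neuron along all sign patterns on a set of at most $k$ coordinates. A mixed difference shows that some pattern changes $U$ by a large amount. The structure of the hypercube shows that $U$ cannot increase much on average over the patterns. So at the first radius where some change is large, some pattern goes downhill. The details are in Appendix A, and the lemmas are proved in Appendix B.

## 4 Main Result: Arrhenius Law and Sample–Time Trade-off

The three theorems of this section are proved in Appendix C.

### 4.1 Upper Bound

**Theorem 1.** *Under Assumption 1 there is a constant $C_*$ such that the following holds. Let $\log(Nd)\le q\le d$, $\lambda\le1$, $N\ge\bar R^2$, and*
$$B\ge C_*\Big(\frac dq\Big)^{(k-2)/2},\qquad \lambda d\ge\begin{cases}C_*&\text{for the sinusoid},\\ C_*B^2&\text{otherwise}.\end{cases}$$
*There are a step size $\eta$ and an integer $M\le e^{C_*q}$, neither depending on the sample, such that for $\tau$ uniform on $\{0,\dots,M-1\}$:*

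1. *For every sample satisfying Assumption 2, $\ \mathbb E\,\hat{\mathcal E}(f_{W^\tau})\le\epsilon$.*
2. *For an i.i.d. sample satisfying Assumption 2 with probability at least $1-p_0$,*
$$\mathbb E\,\mathcal E(f_{W^\tau})\le\epsilon+p_0+C_*\bar R/\sqrt{\lambda n}.$$

**Corollary 1** (Sample–time trade-off). *Let the inputs be uniform, let the label be any $k$-junta, and let $d$ be large. A random iterate of (1) has expected classification error at most $\epsilon$ in each of the following settings.*

*(i) For the sinusoid, $k\ge3$ and $Cd\le n\le d^{k-1}$: with width $O(n/d)$ and $\exp\big(O(d(d/n)^{1/(k-2)}+\log d)\big)$ iterations.*

*(ii) Under Assumption 1, for $k\ge3$ and $Cd\le n\le d^3$: with width $O((n/d)^{3/2})$ and $\exp\big(O(d(d/n)^{1/(2k-4)}+\log d)\big)$ iterations.*

*(iii) Under Assumption 1, for $k=2$ and $n\ge Cd$: with width $O(1)$ and $\mathrm{poly}(d)$ iterations.*

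*Proof.* Apply Theorem 1 with accuracy $\epsilon/6$, taking $N$ to be the least even integer with $N\ge\bar R^2$. Note that $\bar R^2/(\lambda n)=B^2\lambda d\cdot d/n$.

For (i), take $\lambda d=C_*$ and $B=c(n/d)^{1/2}$. For (ii), take $\lambda d=C_*B^2$ and $B=c(n/d)^{1/4}$. In both cases take $q=\max\{d(C_*/B)^{2/(k-2)},\log(Nd)\}$. For (iii), take $B=C_*$, $\lambda d=C_*^3$ and $q=\log(Nd)$. ∎

### 4.2 Matching Lower Bound

Call a distribution *symmetric* if it is invariant under flipping each coordinate in $S$.

**Theorem 2.** *Let $k\ge3$ and $y=\chi_S(z)$, and suppose Assumption 1 holds. There are constants $c_*,C_*$ such that the following holds. Let $\bar R,B,M\ge1$ and $\lambda\le1$. Put $q=c_*dB^{-2/(k-2)}$, and assume*
$$\lambda\eta\le\frac{c_*}{\bar RB},\qquad N\ge C_*(\bar RB)^3d^2,\qquad NM\le e^{c_*q}.$$
*Suppose that one of the following holds:*

*(a) the sample satisfies Assumption 2 and its empirical distribution $P$ is symmetric;*

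*(b) the sample consists of $n\ge C_*(\bar RB)^5d$ independent draws from the uniform distribution $P$.*

*Then, with probability at least $1-\epsilon$, for all $\tau\le M$,*
$$\max_j|w^\tau_{j,S}|\le\sqrt q\qquad\text{and}\qquad\|f_{W^\tau}\|_{L^2(P)}\le\epsilon.$$
*In particular, the risk under $P$ stays at least $1/2-\epsilon/4$.*

The step size constructed for Theorem 1 can be taken to satisfy the condition in Theorem 2. The two results therefore combine as follows.

**Corollary 2** (Arrhenius law). *Consider Example 1 with $k\ge3$ and $C\le B\le c(d/\log d)^{(k-2)/2}$. Take $\lambda$ as in Theorem 1, $n\ge C(\bar RB)^5d$, and $N$ a sufficiently large constant multiple of $(\bar RB)^3d^2$. Among step sizes with $\lambda\eta\le c/(\bar RB)$, the least number of iterations that brings the expected test risk below $1/4$ is*
$$\exp\Big(\Theta\big(d\,(\lambda d/\bar R)^{2/(k-2)}\big)\Big).$$

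**Remark 1.** Part (a) of Theorem 2 limits what retuning can achieve at a given $n$. The generalization bound is nontrivial only when $\bar R^2/\lambda\lesssim n$. For $\lambda\ge1/d$, this forces $B\lesssim\sqrt{n/d}$. On a symmetric sample, the widths and step sizes covered by Theorem 2 then need
$$NM\ge\exp\big(c\,d(d/n)^{1/(k-2)}\big)$$
even to fit the data. This is the exponent of Corollary 1(i). Such samples exist whenever $n/2^k$ is an integer at least $d$: take all flips of $n/2^k$ uniform points.

### 4.3 The Original Network and Annealing Procedure

Suzuki et al. (2023) use trainable biases. With $X=(w_j,b_j,b_j')_{j\le N}$, their network is
$$f_X(z)=\tfrac{\bar R}3\,\mathrm{av}_j\big[\tanh(w_j^\top z+b_j)+2\tanh b_j'\big].$$
They take $\bar R=k$ and repeatedly halve the temperature until $\lambda\asymp1/d$.

**Theorem 3.** *Fix $k\ge3$, $\epsilon>0$ and $K\ge1$. Run (3) for this network on Example 1, from a standard Gaussian initialization, with $0<\bar R\le K$. Use temperatures $\lambda^{(i)}=2^{-i}\lambda^{(0)}\in[1/(Kd),K]$ in one or more stages of arbitrary deterministic lengths. There are $c_*,C_*$, depending on $k,\epsilon,K$, such that the following holds. If $n\ge C_*d$ and $C_*\le N\le e^{c_*d}$, then with probability at least $1-\epsilon$, at all times $t\le e^{c_*d}$,*
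$$\max_j|w_{j,S}|\le\epsilon\sqrt d\qquad\text{and}\qquad\mathbb E_z\log(1+e^{-yf_X(z)})\ge\log2-\epsilon.$$

**Comparison with prior results.** Theorem 3 shows that the cost $e^{O(d)}$ in Suzuki et al. (2023) has the right order in the exponent at their hyperparameters. Their time bound, $e^{O(\bar Rd)}$ for fixed $k$, gets worse as $\bar R$ grows. Corollary 2 shows that the actual learning time of (1) gets shorter. For $k=2$, Corollary 1(iii) obtains polynomial time without the logarithmic factors in the sample size of Glasgow (2024).

## 5 Conclusion and Discussion

The time that noisy gradient descent needs to learn a sparse parity is set by a one-neuron barrier of height $d(\lambda d/\bar R)^{2/(k-2)}$. Raising the output scale lowers this barrier at the price of more samples. A single algorithm thus moves continuously from $O(d)$ samples and exponential time to $d^{k-1}$ samples and polynomial time.

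Our results have several limitations.

- The lower bounds show that no neuron aligns with the relevant coordinates and that the output or the loss stays trivial. They do not exclude that the sign of a very small output is informative.
- For i.i.d. data, Theorem 2 needs more samples than Theorem 1. At the smaller sample size, we prove the matching bound only for symmetric samples.
- Theorems 1 and 2 keep the second layer and the biases fixed.

We do not know whether generic activations attain the trade-off of the sinusoid, or whether temperatures far below $1/d$ give a better one.

## References

E. Abbe, E. Boix-Adserà, and T. Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. *COLT*, 2023.

D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

K. Balasubramanian, S. Chewi, M. A. Erdogdu, A. Salim, and M. Zhang. Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. *COLT*, 2022.

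G. Ben Arous, R. Gheissari, and A. Jagannath. Algorithmic thresholds for tensor PCA. *Annals of Probability*, 2020.

V. Bhattiprolu, M. Ghosh, V. Guruswami, E. Lee, and M. Tulsiani. Weak decoupling, polynomial folds, and approximate optimization over the sphere. *FOCS*, 2017.

Z. Chen, Y. Cao, Q. Gu, and T. Zhang. A generalized neural tangent kernel analysis for two-layer neural networks. *NeurIPS*, 2020.

L. Chizat. Mean-field Langevin dynamics: exponential convergence and annealing. *TMLR*, 2022.

A. Dalalyan. Theoretical guarantees for approximate sampling from smooth and log-concave densities. *JRSS B*, 2017.

A. Das and T. Schramm. Averaged annealed Markov chains achieve the algorithmic threshold for tensor PCA, Part II: Langevin dynamics. arXiv:2610.38206, 2026.

B. Edelman, S. Goel, S. Kakade, E. Malach, and C. Zhang. Pareto frontiers in neural feature learning: data, compute, width, and luck. arXiv:2309.03800, 2023.

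Y. Freund and R. Schapire. Game theory, on-line prediction and boosting. *COLT*, 1996.

M. Glasgow. SGD finds then tunes features in two-layer neural networks with near-optimal sample complexity: a case study in the XOR problem. *ICLR*, 2024.

K. Hu, Z. Ren, D. Šiška, and Ł. Szpruch. Mean-field Langevin dynamics and energy landscape of neural networks. arXiv:1905.07769, 2019.

Y. Kou, Z. Chen, Q. Gu, and S. Kakade. Matching the statistical query lower bound for $k$-sparse parity problems with sign stochastic gradient descent. arXiv:2404.12376, 2024.

K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, and D. X. Wu. Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. arXiv:2405.20849, 2024.

S. Mei, A. Montanari, and P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. *PNAS*, 2018.

R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 2003.

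A. Mousavi-Hosseini, D. Wu, and M. A. Erdogdu. Learning multi-index models with neural networks via mean-field Langevin dynamics. arXiv:2408.07254, 2024.

A. Nitanda. Improved particle approximation error for mean field neural networks. *NeurIPS*, 2024.

A. Nitanda, K. Oko, T. Suzuki, and D. Wu. Improved statistical and computational complexity of the mean-field Langevin dynamics under structured data. *ICLR*, 2024.

A. Nitanda, D. Wu, and T. Suzuki. Convex analysis of the mean field Langevin dynamics. *AISTATS*, 2022.

Z. Shang, T. Wakayama, G. Lecué, and T. Suzuki. The geometry of statistical feature learning in mean-field Langevin dynamics. arXiv:2606.31429, 2026.

T. Suzuki, D. Wu, K. Oko, and A. Nitanda. Feature learning via mean-field Langevin dynamics: classifying sparse parities and beyond. *NeurIPS*, 2023.

A.-S. Sznitman. Topics in propagation of chaos. *École d'Été de Probabilités de Saint-Flour XIX*, 1991.

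M. Talagrand. Transportation cost for Gaussian and other product measures. *GAFA*, 1996.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

S. Wei, A. Damian, and J. D. Lee. Improved high-dimensional estimation with Langevin dynamics and stochastic weight averaging. arXiv:2603.06028, 2026.

A. Wein, A. El Alaoui, and C. Moore. The Kikuchi hierarchy and tensor PCA. *FOCS*, 2019.

## A Proof of Proposition 1

We will repeatedly use the following identity. Let $|T|=m$, let $\omega$ be uniform on $\{\pm1\}^T$, and let $u$ be uniform on $[-1,1]^T$. The fundamental theorem of calculus, applied in each coordinate, gives
$$\mathbb E_\omega\Big[\prod_{l\in T}\omega_l\cdot g\Big(x+\sum_l\omega_lt_l\Big)\Big]=\prod_{l\in T}t_l\cdot\mathbb E_u\,g^{(m)}\Big(x+\sum_lu_lt_l\Big). \tag{5}$$

Write $a=a_W$, $V=V_W$, $\Delta=\Delta(W)$ and $t_0=c_0\sqrt q$. We choose constants in the order $c_0,c_1,C_3,C_2,H,C_1$. We require $c_0\le1/k$, and $\bar\sigma''(b)/\bar\sigma''(0)\ge1/2$ for $|b|\le kc_0$.

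Fix a neuron $j$ and a set $T$ with $1\le|T|\le k$. For $\omega\in\{\pm1\}^T$, extended by zeros, let $\Phi_\omega(t)$ be the *decrease* of $U$ when $w_j$ is replaced by $w_j+t\omega$. This move changes $f_W$ by at most $C\bar Rt/(N\sqrt d)$ at every input. The second-order Taylor remainder of $NL/\lambda$ is therefore at most $C\bar R^2t^2/(N\lambda d)\le Ct^2$, by (4). Hence
$$\Phi_\omega(t)=s_j[V(w_j+t\omega)-V(w_j)]-t\,\omega^\top w_j+O(t^2). \tag{6}$$

**Step 1: a criterion for an exit.** Suppose that, for some $K\ge2^{k+1}Gq$,
$$\mathbb E_\omega\Phi_\omega(t)\ge-2^{-k-1}K\ \text{ on }[0,t_0],\qquad\max_\omega|\Phi_\omega(t_0)|\ge K. \tag{7}$$
Let $t$ be the first radius at which $\max_\omega|\Phi_\omega(t)|=K$. If some $\Phi_\omega(t)=K$, then this move is a $(Gq,K)$-exit. Otherwise some value equals $-K$, and so
$$-2^{-k-1}K\le\mathbb E_\omega\Phi_\omega(t)\le-2^{-k}K+\max_\omega\Phi_\omega(t)_+ .$$
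Thus some $\Phi_\omega(t)\ge2^{-k-1}K\ge Gq$, and this move is a $(Gq,K)$-exit. It remains to verify (7) with $K\le Hq$.

**Step 2: the mean over signs.** Put $g_j(b)=\langle a,\sigma(w_j^\top z+b)\rangle_n$ and $Z=\sum_{l\in T}\omega_l$. For every $z$ in the hypercube, $\omega^\top z$ has the law of $Z/\sqrt d$. So (6) gives, for $t\le t_0$,
$$\begin{aligned}\mathbb E_\omega\Phi_\omega(t)&=s_jBd\,\mathbb E[g_j(tZ/\sqrt d)-g_j(0)]+O(t^2)\\&\ge\tfrac{|T|}2Bt^2\min_{|b|\le kc_0}s_jg_j''(b)-Ct^2.\end{aligned} \tag{8}$$
For the sinusoid, the expectation can be computed exactly. With $v_j=s_jV(w_j)$,
$$\mathbb E_\omega\Phi_\omega(t)=-\big(1-\cos^{|T|}(t/\sqrt d)\big)v_j+O(t^2). \tag{9}$$

**Step 3: typical neurons.** We have $ya\ge0$ pointwise and $\langle a,y\rangle_n=\hat{\mathcal E}(f_W)$. Assumption 2 therefore gives $\langle a,p\rangle_n\ge\gamma\epsilon$. So some set $T_*$, of size $m\le k$, satisfies
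$$|\langle a,\chi_{T_*}\rangle_n|\ge\gamma\epsilon .$$
Call $j$ *typical* if:

1. $|w_j|^2\le8Bd$;
2. $F_j(b):=g_j''(b)-\langle a,1\rangle_n\bar\sigma''(b)$ satisfies $|F_j|\le4\Delta$ on $[-1,1]$;
3. when $m\ge1$, $\ |\langle a\chi_{T_*},\sigma^{(m)}(w_j^\top z)-\bar\sigma^{(m)}(0)\rangle_n|\le4\Delta$.

Since $\sup_{[-1,1]}F_j^2\le2F_j(0)^2+2\int_{-1}^1(F_j')^2$ and $|a|\le1$, we have $\mathrm{av}_j\sup F_j^2\le2\Delta^2$. By Markov's inequality, the three conditions fail on fractions at most $1/8$, $1/8$ and $1/16$ of the neurons. Thus more than half of the neurons are typical.

At least half satisfy $s_j\langle a,1\rangle_n\bar\sigma''(0)\ge0$. Hence some typical $j_0$ has
$$\min_{|b|\le kc_0}s_{j_0}g_{j_0}''(b)\ge\tfrac12|\langle a,1\rangle_n\bar\sigma''(0)|-4\Delta. \tag{10}$$

If $m=0$, take $j=j_0$ and $T=\{1\}$. For small $c_1$, (8) and (10) give $\mathbb E_\omega\Phi_\omega(t)\ge(cB-C)t^2$. Then (7) holds with $K=2^{k+1}Gq$ once $C_1$ is large. From now on, assume $m\ge1$.

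**Step 4: the first condition in (7).** We show that either an exit has already been found, or some typical $j$ satisfies
$$\mathbb E_\omega\Phi_\omega(t)\ge-C_2q\quad\text{on }[0,t_0],\qquad\text{for }T=T_*. \tag{11}$$
If $\Delta\le1/B$, this follows from (8) and (10) with $j=j_0$.

For the sinusoid, suppose first that $v_j\le-C_3d$ for some $j$. Then (9) with $T=\{1\}$ gives $\mathbb E_\omega\Phi_\omega(t)\ge(C_3/3-C)t^2$. For large $C_3$, (7) holds with $K=2^{k+1}Gq$, and we have an exit.

Otherwise $v_j+C_3d>0$ for every $j$. Since $x/(1+e^x)\le1$,
$$\mathrm{av}_j\,v_j=\lambda^{-1}\langle a,f_W\rangle_n\le\lambda^{-1}\le d.$$
By Markov's inequality, at least half of the neurons have $v_j\le2(C_3+1)d$. One of them is typical, and (9) gives (11) for it.

**Step 5: the second condition in (7).** Take the typical $j$ from (11). Multiply (6) at $t=t_0$ by $\prod_l\omega_l$ and average over $\omega$. By (5), the contribution of $V$ has absolute value at least
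$$Bd\,(t_0/\sqrt d)^m\big(\gamma\epsilon|\bar\sigma^{(m)}(0)|-4\Delta-Cc_0\big)\ge cBd\,(t_0/\sqrt d)^m,$$
provided $c_0$ and $c_1$ are small.

The term $t_0\omega^\top w_j$ contributes only when $m=1$. Its contribution is then at most $t_0\sqrt{8Bd}$, which is less than half of the last bound when $B$ is large. Since $m\le k$ and $t_0\le\sqrt d$,
$$\max_\omega|\Phi_\omega(t_0)|\ge c'B(q/d)^{(k-2)/2}q-Cq\ge(c'C_1-C)q.$$
Set $H=2^{k+1}\max\{G,C_2\}$ and take $C_1$ large. Then (7) holds with $K=Hq$. ∎

## B Proofs of auxiliary lemmas

We use two published inequalities. The first is the Gaussian transportation inequality $\mathcal W_2^2(\rho,\nu)\le2\,\mathrm{KL}(\rho\|\nu)$ (Talagrand, 1996). Together with Lemma 1, it gives a coupling of $W\sim\bar\rho$ and $W^\circ\sim\nu$ such that
$$\mathbb E\,\mathrm{av}_j|w_j-w_j^\circ|^2\le2/\lambda. \tag{12}$$

The second is the contraction principle with an offset (Meir and Zhang, 2003). Let $r_i$ be independent uniform signs, and suppose $|\phi_i(\theta)-\phi_i(\theta')|\le|\psi_i(\theta)-\psi_i(\theta')|$ for all $i,\theta,\theta'$. Then, for any function $\Omega$,
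$$\mathbb E\sup_\theta\Big[\Omega(\theta)+\sum_ir_i\phi_i(\theta)\Big]\le\mathbb E\sup_\theta\Big[\Omega(\theta)+\sum_ir_i\psi_i(\theta)\Big]. \tag{13}$$

### B.1 Proof of Lemma 1

Let $\rho_t$ be the law of $W_t$. The functional $\mathcal F(\rho)=\frac N\lambda\mathbb E_\rho L+\mathrm{KL}(\rho\|\nu)$ differs from $\mathrm{KL}(\rho\|\pi)$ by a constant. The entropy dissipation identity (Bakry et al., 2014) therefore gives
$$\mathcal F(\rho_t)+\int_0^tI(\rho_s\|\pi)\,\mathrm ds=\tfrac N\lambda\mathbb E_\nu L.$$
Under $\nu$, the output $f_W(z)$ has mean zero and variance at most $\bar R^2/N\le1$. Since $\log(1+e^{-x})\le\log2-x/2+x^2/8$, we get $\mathbb E_\nu L\le1$. Both claims follow from $L\ge0$ and the convexity of KL and $I$ in their first argument. ∎

### B.2 Proof of Lemma 2

Let $g=\sqrt{\mathrm d\rho/\mathrm d\pi}$. For almost every $W$,
$$g(W)^2\le2g(W+v)^2+2|v|^2\int_0^1|\nabla g(W+tv)|^2\,\mathrm dt.$$
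Where $v$ is an exit, we have $\pi(W)\le e^{-G}\pi(W+v)$ and $\pi(W)\le e^H\pi(W+tv)$. Multiply the display by $\pi(W)$, integrate over this set, and translate the variables. ∎

### B.3 Proof of Lemma 3

By (12), $\mathbb E\,\mathrm{av}_j|w_j|^2\le2d+4/\lambda\le6d$. The covariance bound gives
$$\Delta_g(W)^2\le2\Delta_g(W^\circ)^2+\tfrac Cd\,\mathrm{av}_j|w_j-w_j^\circ|^2 .$$

Now $\Delta_g(W^\circ)^2=\|\mathrm{av}_j\,\phi_j\otimes\phi_j\|_{\rm op}$, where $\phi_j=g(z^\top w_j^\circ)-\mathbb Eg$. The $\phi_j$ are i.i.d. bounded elements of the empirical $L^2$ space. They are centered because $|z|=1$.

For $\|u\|_n\le1$, the map $w\mapsto\langle u,g(w^\top z)\rangle_n$ is $C/\sqrt d$-Lipschitz. The Gaussian Poincaré inequality thus gives $\|\mathbb E\,\phi_1\otimes\phi_1\|_{\rm op}\le C/d$. The average $\mathrm{av}_j\,\phi_j\otimes\phi_j$ differs from its mean by at most $C/\sqrt N$ in expected Hilbert–Schmidt norm. Hence
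$$\mathbb E_{\bar\rho}\Delta_g^2\le C\Big(\frac1d+\frac1{\sqrt N}+\frac1{\lambda d}\Big)\le\frac C{\lambda d},$$
because $\lambda\le1$ and $\sqrt N\ge\bar R\ge\lambda d$. The constant is uniform over the functions $g$ appearing in $\Delta$. ∎

### B.4 Proof of Lemma 4

For each sample and each $\vartheta>0$, (12) gives
$$\mathbb E_{\bar\rho}[\mathcal E-\hat{\mathcal E}]\le\frac{2\vartheta}\lambda+\mathbb E_{W^\circ\sim\nu}\sup_u\big[(\mathcal E-\hat{\mathcal E})(f_{W^\circ+u})-\vartheta\,\mathrm{av}_j|u_j|^2\big].$$
Take the expectation over the sample and symmetrize. Apply (13) to remove the Lipschitz function $1/(1+e^x)$. The supremum then splits over neurons, and a second application of (13) removes $\sigma$. So the expectation of the last term is at most
$$\mathbb E\sup_{u\in\mathbb R^d}\Big[\frac{C\bar R}n\sum_ir_i\,u^\top z_i-\vartheta|u|^2\Big]=\frac{C^2\bar R^2}{4\vartheta n}.$$
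Choose $\vartheta=\bar R\sqrt{\lambda/n}$. ∎

### B.5 Uniform convergence of the drift

**Lemma 5.** *In Example 1, let $n\ge d$ and $\bar R\ge1$. With probability at least $1-\epsilon/2$,*
$$\big|\nabla V_W(w)-Bd\,\mathbb E_z[a_W\sigma'(w^\top z)z]\big|\le C\bar RBd/\sqrt n$$
*for all $w$ and $W$ with $|w|\le4\sqrt d$ and $\max_j|w_j|\le4\sqrt d$.*

*Proof.* Let $\hat\Sigma=\frac1n\sum_iz_iz_i^\top$, and let $\mathcal V$ be a $1/2$-net of the unit sphere with $|\mathcal V|\le5^d$. By symmetrization, the expected supremum of the left side is at most $4Bd\,\mathbb E\max_{v\in\mathcal V}Z_v$, where
$$Z_v=\sup_{W,w}\frac1n\sum_ir_i\,(v^\top z_i)\,a_W(z_i)\sigma'(w^\top z_i).$$

Condition on the sample. Write $4a\sigma'=(a+\sigma')^2-(a-\sigma')^2$. Apply (13) to the squares, then to $a_W$ as a function of $f_W$, and finally to $\sigma$ and $\sigma'$. This gives
$$\mathbb E_rZ_v\le\frac{C\bar R}n\,\mathbb E_r\sup_{|w|\le4\sqrt d}\sum_ir_i(v^\top z_i)\,w^\top z_i\le C\bar R\sqrt{d\|\hat\Sigma\|/n}.$$
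By bounded differences, $Z_v-\mathbb E_rZ_v$ is sub-Gaussian with variance proxy $C\|\hat\Sigma\|/n$. Taking the maximum over $\mathcal V$ therefore adds at most $C\sqrt{d\|\hat\Sigma\|/n}$.

Finally, $\mathbb E\|\hat\Sigma\|\le C/d$ for $n\ge d$ (Vershynin, 2018, Chapter 4). Markov's inequality completes the proof. ∎

## C Proofs of Theorems 1, 2 and 3

### C.1 Proof of Theorem 1

The hypotheses imply (4), $q\ge1$ and $Bd=\bar R/\lambda\le\sqrt N\,d$. Differentiating $U$ gives
$$|\nabla U(W)-W|\le C\sqrt N\,Bd\le Ce^q,\qquad\|\nabla^2U\|\le C(1+Bd+\bar R^2/\lambda)\le Ce^q. \tag{14}$$

**Continuous time.** Fix a sample satisfying Assumption 2. Let $\mathcal X$ be the set of $W$ satisfying the hypotheses of Proposition 1. For $W\in\mathcal X$ we have $|W|\le\sqrt{NBd}\le e^q$, so $|\nabla U|\le Ce^q$ along the exit. Rounding its parameter $t$ down to a multiple of $ce^{-q}$ leaves a $(Gq-1,Hq)$-exit.

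The number of rounded moves is at most $CN(2d+1)^k\sqrt q\,e^q\le Ce^{(k+2)q}$. Lemmas 1 and 2 give
$$\bar\rho(\mathcal X)\le Ce^{(k+2)q}\Big(2e^{1-Gq}+\frac{kq\,e^{Hq}N}{\lambda t_*}\Big).$$
Choose $G$ large, which fixes $H,c_1,C_1$. Then choose $t_*=e^{C'q}$ with $C'$ large. This makes $\bar\rho(\mathcal X)\le\epsilon$.

By Lemma 3,
$$\bar\rho(\mathrm{av}_j|w_j|^2>Bd)\le\frac6B,\qquad\bar\rho(\Delta>c_1)\le\frac{C}{c_1^2\lambda d},\qquad\bar\rho(\Delta>1/B)\le\frac{CB^2}{\lambda d}.$$
The last event is irrelevant for the sinusoid. For large $C_*$, the relevant probabilities sum to at most $\epsilon$. Hence $\bar\rho(\hat{\mathcal E}\ge\epsilon)\le2\epsilon$ and $\mathbb E_{\bar\rho}\hat{\mathcal E}\le3\epsilon$. For an i.i.d. sample, Lemma 4 then gives
$$\mathbb E\,\mathbb E_{\bar\rho}\mathcal E\le3\epsilon+p_0+C\bar R/\sqrt{\lambda n}.$$

**Discrete time.** This step holds for every sample. Let $M=\lceil C''t_*^2e^{4q}\rceil$ and $h=t_*/M$. Let $\hat W_t$ be the continuous interpolation of (2), in which the drift is frozen during each step.

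By (2) and (14), $W^\tau$ is the sum of a centered Gaussian vector with covariance at most $2I$ and a vector of norm at most $Ce^q$. Therefore $\mathbb E|\hat W_t-W^{\lfloor t/h\rfloor}|^2\le Che^{2q}$. By Girsanov's theorem, as in Dalalyan (2017), the KL divergence of the path law of $\hat W$ from that of (3) is at most
$$\frac14\int_0^{t_*}\mathbb E\big|\nabla U(\hat W_t)-\nabla U(W^{\lfloor t/h\rfloor})\big|^2\mathrm dt\le Ct_*he^{4q}\le C/C''.$$

Both risks lie in $[0,1]$. They are also $C$-Lipschitz in $W$, since $|\nabla_Wf_W|\le C\bar R/\sqrt N\le C$. By Pinsker's inequality, replacing $\bar\rho$ by the law of the random iterate changes each expected risk by at most $\epsilon$ when $C''$ is large. Replacing $\epsilon$ by $\epsilon/4$ finishes the proof. ∎

### C.2 Proof of Theorem 2

Norms and inner products of functions are taken in $L^2(P)$. In both cases, $P$ is symmetric and $\mathbb E_Pzz^\top\preceq CI/d$. Call a function *odd* if it is odd in each coordinate in $S$. Let $\mathcal S=\{w:|w_S|\le\sqrt q\}$. For a sequence $x$, write
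$$[x]_\tau=h\sum_{\tau'<\tau}(1-h)^{\tau-1-\tau'}x_{\tau'},$$
and note that these weights sum to at most one. We choose $c_*$ small and then $C_*$ large.

**Step 1: a symmetric reference system.** Define $\tilde W^\tau$ by (2), with the same initialization and noise, but with $V_{W^\tau}$ replaced by the deterministic potential
$$\tilde V_\tau(w)=Bd\,\langle\tilde a_\tau,\sigma(w^\top z)\rangle,\qquad\tilde a_\tau=\frac{y-\tanh(\tilde f_\tau/2)}2,\qquad\tilde f_\tau=\mathbb Ef_{\tilde W^\tau}.$$
The reference neurons are independent.

By induction, $\tilde f_\tau$, $\tilde a_\tau$ and $\tilde V_\tau$ are odd. Indeed, if the earlier potentials are odd, then flipping a coordinate in $S$ exchanges the laws of the neurons with $s_j=1$ and $s_j=-1$. This makes $\tilde f_\tau$ odd, and hence also $\tilde a_\tau$ and $\tilde V_\tau$.

Let each of $v,v'$ be either a coordinate vector in $S$ or a unit vector supported outside $S$. Then $\partial_v\partial_{v'}\tilde V_\tau$ is odd in each coordinate of some $T\subset S$ with $|T|=k-2$. Integrating from zero in those coordinates gives, on $\mathcal S$,
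$$|\partial_v\partial_{v'}\tilde V_\tau|\le q^{(k-2)/2}\cdot CBd\cdot d^{-(k-2)/2}\,\mathbb E_P|v^\top z||v'^\top z|\le Cc_*^{(k-2)/2}.$$
Also $\nabla\tilde V_\tau=0$ where $w_S=0$. So, for small $c_*$,
$$\|\nabla^2\tilde V_\tau(w)\|\le\tfrac1{16},\qquad|\nabla\tilde V_\tau(w)|\le\tfrac1{16}|w_S|\qquad(w\in\mathcal S). \tag{15}$$

**Step 2: the good event.** Let $o_j^\tau$ follow (2) with zero potential and the same initialization and noise. It is centered Gaussian with covariance at most $2I$. We require, for all $j$ and all $\tau\le M$,
$$|o^\tau_{j,S}|\le\tfrac12\sqrt q,\quad|o_j^\tau|\le3\sqrt d,\quad\mathrm{av}_j|o^\tau_{j,S}|^2\le4k,\quad\|f_{\tilde W^\tau}-\tilde f_\tau\|\le\zeta_N:=3\bar R\sqrt{q/N}.$$
Each condition fails with probability at most $Ce^{-cq}$. For the first three, this is a chi-square tail bound, using $q\le d\le N$. For the fourth, the norm has mean at most $\bar R/\sqrt N$ and bounded differences $2\bar R/N$.

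Since $NM\le e^{c_*q}$, and in particular $q\ge(\log N)/c_*$, a union bound shows that the total failure probability is at most $\epsilon/2$.

In case (b), we also require the event of Lemma 5 and put $\zeta_n=C\bar RBd/\sqrt n$. In case (a), put $\zeta_n=0$. Let $\zeta^2=\zeta_n^2+\zeta_N^2/\lambda$ and $\Gamma=d\sup_{|v|=1}\|(v^\top z)^2\|$. Then $\Gamma^2\le\kappa d$ in case (a), and $\Gamma^2\le3$ in case (b).

We have $\zeta_N^2/\lambda=9\bar RBdq/N$ and $\lambda B^2d=\bar RB$, and $q\ge c_*d/B^2$. The assumptions on $N$ and $n$ therefore give, in both cases,
$$\bar R^2B\,\zeta^2\le\frac{Cq}{c_*C_*},\qquad\lambda B^2\Gamma^2\zeta^2\le\frac C{c_*C_*}. \tag{16}$$
The rest of the proof is deterministic on the good event.

**Step 3: the reference output is small.** We have $\tilde w_j^\tau-o_j^\tau=s_j[\nabla\tilde V(\tilde w_j)]_\tau$. By (15) and induction, $\tilde w_j^\tau\in\mathcal S$ and $\mathrm{av}_j|\tilde w^\tau_{j,S}|^2\le16k$.

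Let $\Pi$ be the orthogonal projection onto odd functions. By (5), $|\Pi\sigma(w^\top z)|\le Cd^{-k/2}|w_S|^k$. Since $\tilde f_\tau=\Pi\tilde f_\tau$ and $\bar R=\lambda Bd$,
$$\|\tilde f_\tau\|\le\zeta_N+C\bar Rd^{-k/2}q^{(k-2)/2}\,\mathrm{av}_j|\tilde w^\tau_{j,S}|^2\le\zeta_N+C\lambda c_*^{(k-2)/2}. \tag{17}$$

**Step 4: the true system follows the reference.** Put
$$\delta_j=w_j-\tilde w_j,\qquad D^2=\mathrm{av}_j|\delta_j|^2,\qquad A=\|a_W-\tilde a\|.$$
We prove by induction on $\tau\le M$ that
$$D_\tau^2+\tfrac2\lambda[A^2]_\tau\le5\zeta^2,\qquad\max_j|w_j^\tau-o_j^\tau|\le\tfrac12\sqrt q. \tag{18}$$
Both left sides vanish at $\tau=0$. Assume (18) up to time $\tau$, and drop the time index. Then $w_j\in\mathcal S$ and $|w_j|\le4\sqrt d$.

Let $Q(w)=Bd\,\langle a_W-\tilde a,\sigma(w^\top z)\rangle$. By the definition of $\zeta_n$ and Cauchy–Schwarz,
$$|\nabla(V_W-\tilde V-Q)(w_j)|\le\zeta_n,\qquad|\nabla Q|\le CB\sqrt d\,A,\qquad\|\nabla^2Q\|\le CB\Gamma A. \tag{19}$$
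The function $x\mapsto\frac12\tanh(x/2)$ is increasing and $\frac14$-Lipschitz, so $\langle a_W-\tilde a,f_W-\tilde f\rangle\le-4A^2$. Consequently,
$$\mathrm{av}_j\,s_j[Q(w_j)-Q(\tilde w_j)]=\tfrac1\lambda\langle a_W-\tilde a,f_W-f_{\tilde W}\rangle\le\tfrac1\lambda(-4A^2+A\zeta_N). \tag{20}$$

The difference evolves by $\delta_j^{\tau+1}=(1-h)\delta_j+hF_j$, where $F_j=s_j[\nabla V_W(w_j)-\nabla\tilde V(\tilde w_j)]$. Use (15) on the convex set $\mathcal S$, expand $Q$ around $w_j$, and apply (19) and (20):
$$\begin{aligned}\mathrm{av}_j\,\delta_j^\top F_j&\le\tfrac1{16}D^2+\zeta_nD+\tfrac1\lambda(-4A^2+A\zeta_N)+CB\Gamma AD^2\\&\le\tfrac3{16}D^2-\tfrac2\lambda A^2+2\zeta^2+C\lambda B^2\Gamma^2D^4\\&\le\tfrac14D^2-\tfrac2\lambda A^2+2\zeta^2.\end{aligned}$$
The second line is Young's inequality. The third uses (16) and $D^2\le5\zeta^2$. We also have
$$\mathrm{av}_j|F_j|^2\le\tfrac3{256}D^2+C\bar RB\,A^2/\lambda+3\zeta^2 .$$
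Since $h\le c_*/(\bar RB)$, expanding the square gives
$$D_{\tau+1}^2\le(1-h)D^2-\tfrac{2h}\lambda A^2+5h\zeta^2.$$
This proves the first part of (18) at time $\tau+1$.

For the second part, $w_j^{\tau+1}-o_j^{\tau+1}=s_j[\nabla V_W(w_j)]_{\tau+1}$. By (15), (19) and Cauchy–Schwarz, its norm is at most
$$\tfrac1{16}\sqrt q+CB\sqrt d\,[A^2]_{\tau+1}^{1/2}+\zeta_n\le\tfrac1{16}\sqrt q+C\sqrt{\bar RB}\,\zeta.$$
By (16), this is at most $\frac12\sqrt q$, which closes the induction.

Thus every neuron stays in $\mathcal S$. Moreover,
$$\|f_{W^\tau}\|\le C\bar RD_\tau/\sqrt d+\zeta_N+\|\tilde f_\tau\|\le\epsilon,$$
by (16)–(18) and $\zeta_N^2\le9/C_*$. ∎

### C.3 Proof of Theorem 3

Here $c$ and $C$ depend only on $k$ and $K$. We choose $\delta\in(0,\epsilon)$ small, then $c_*$ small, and then $C_*$ large. The condition $C_*\le e^{c_*d}$ makes $d$ large.

**The sample.** The functions $\tanh$ and $\tanh'$ have bounded variation. Their compositions with affine maps are therefore signed mixtures, of bounded mass, of constants and indicators of halfspaces. A class of VC dimension $O(d)$ has expected uniform deviation $O(\sqrt{d/n})$ (Vershynin, 2018, Chapter 8).

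Apply this with the fixed multipliers $y$ and $y\chi_{\{l\}}$ for $l\in S$, and bound the population values by (5). With probability at least $1-\epsilon/4$, we get $|\langle y,1\rangle_n|\le\delta^k$ and
$$|\langle y,\tanh(w^\top z+b)\rangle_n|\le C\delta^k,\qquad|\langle y\chi_{\{l\}},\tanh'(w^\top z+b)\rangle_n|\le C\delta^{k-1} \tag{21}$$
for all $b$ and all $w$ with $|w_S|\le\delta\sqrt d$. Fix such a sample.

**The loss rarely increases.** Let $L_0=\log2+\delta^k$ and $L_{i+1}=L_i+2^{-i/2}\delta^k$, so that $L_i\le\log2+5\delta^k$. Let $E_i$ be the event that $L\le L_{i'}$ at the start of stage $i'$ for every $i'\le i$. Write $\nu$ for the standard Gaussian law on all parameters.

We claim that, throughout stage $i$, the law of $X_t$ restricted to $E_i$ is dominated by
$$m_i=e^{N(L_i-L)/\lambda^{(i)}}\nu.$$
Indeed, $m_i$ is invariant during stage $i$. Moreover, $\nu\le m_0$ on $\{L\le L_0\}$, and $m_i\le m_{i+1}$ on $\{L\le L_{i+1}\}$. The claim follows by induction.

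Under $\nu$, the output is centered with variance at most $K^2/N$. Hence
$$\mathbb P(E_0^c)\le\frac K{\delta^k\sqrt N},\qquad\mathbb P(E_i\setminus E_{i+1})\le\exp(-N2^{i/2}\delta^k/K).$$
So $E=\bigcap_iE_i$ has probability at least $1-\epsilon/4$.

Call a time *bad* if the current temperature satisfies $\lambda d\le\delta^{-k}$ and $L>\log2+6\delta^k$. By the domination, the probability that $E$ holds and a given time is bad is at most $e^{-\delta^{2k}d}$. By Fubini's theorem and Markov's inequality, the bad times in $[0,e^{c_*d}]$ have total length at most $\delta^k$, outside a further event of probability $\epsilon/4$.

**The neurons stay behind the barrier.** Let $o_j$ be the stationary Ornstein–Uhlenbeck process with the same initialization and Brownian motion as $w_j$. On a unit time interval, $|o_{j,S}|$ exceeds $\delta\sqrt d/2$ with probability at most $Ce^{-c\delta^2d}$. So, with probability at least $1-\epsilon/4$, this never happens for any $j$ and any $t\le e^{c_*d}$.

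Consider times up to the first one at which some $|w_{j,S}|$ equals $\delta\sqrt d$. By (21), $|\langle y,f_X\rangle_n|\le C\delta^k$. The logistic loss satisfies
$$\log(1+e^{-yf})=\log2+\log\cosh(f/2)-yf/2,\qquad\log\cosh x\ge\tfrac12\tanh^2x .$$
Thus $L\le\log2+6\delta^k$ implies $\|\tanh(f_X/2)\|_n\le C\delta^{k/2}$.

For $l\in S$, the drift of $w_{j,l}$, apart from weight decay, is
$$\frac{\bar R}{6\lambda\sqrt d}\big\langle y-\tanh(f_X/2),\ \chi_{\{l\}}\tanh'(w_j^\top z+b_j)\big\rangle_n.$$
Its absolute value is always at most $C\sqrt d$. At a time that is not bad, it is at most $C\delta^{k/2}\sqrt d$. This follows from (21) and the previous bound when $\lambda d\le\delta^{-k}$, and from the prefactor alone otherwise.

Integrating the drift against $e^{-(t-s)}$ gives
$$|w_{j,S}-o_{j,S}|\le C(\delta^{k/2}+\delta^k)\sqrt d\le\delta\sqrt d/4$$
for small $\delta$, because $k\ge3$. Hence no $|w_{j,S}|$ reaches $\delta\sqrt d$ by time $e^{c_*d}$.

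Finally, (5) gives $\mathbb E_z[yf_X]\le C\delta^k$. The test loss is therefore at least $\log2-C\delta^k\ge\log2-\epsilon$. ∎
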